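# A Chaining-Free Proof of the Scaling Law of Tuning Bias in Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction can lose coverage when one sample is used both to tune a score and to calibrate it. Zeng et al. (2025) bound this tuning bias by an empirical process and derive a scaling law in the complexity of the parameter space and the sample size $n$. Their proof leaves the difficult steps to the Dvoretzky–Kiefer–Wolfowitz–Massart inequality and to the optimal Vapnik–Chervonenkis (VC) inequality, which is usually proved by chaining. We give a short proof that cites neither. For $M$ candidate parameters, a binomial tail bound gives $\sqrt{(1+\log 2M)/(2n)}$. For a family of VC dimension $V$, an extremal argument on the Boolean cube gives $8\sqrt{V/n}$, without packing, covering or chaining. We also show by example that the original statements need two corrections: ties must be excluded, and the number of parameters cannot replace the VC dimension.

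## 1. Introduction

Prediction sets are useful only if their stated coverage can be trusted. Split conformal prediction guarantees coverage when the score is fixed before the calibration data are seen (Vovk et al., 2005). Scores often have free parameters, however, and scarce data make it tempting to tune them on the calibration set.

Zeng et al. (2025) quantify the cost of this reuse. Their result has three parts: a reduction to an empirical process (their Theorem 4.1), a bound for finite parameter spaces (their Proposition 4.2), and a bound for infinite ones (their Proposition 4.6). The reduction takes a few lines, and the work lies in the two bounds. The second is the deeper. A union bound gives it only with an extra factor $\sqrt{\log n}$, and the proofs we know remove that factor by approximating the class at a sequence of scales.

In this work, we remove the factor by studying the selection rule that overfits the most. Freezing some inputs of this rule produces another rule, which cannot overfit more. Two applications of Parseval's identity turn this observation into an estimate in which $n$ does not appear. Our contributions are the following:

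- We prove the infinite-space bound without chaining, with the explicit constant $8$. The two classical lemmas it uses are proved in full.
- We prove the finite-space bound from Hoeffding's inequality, with a smaller second term.
- We identify the hypotheses under which the scaling law is true, and give counterexamples without them.

## 2. Background

**Conformal prediction.** Let the calibration points $Z_1,\dots,Z_n$ and the test point $Z=(\boldsymbol x,y)$ be i.i.d. Consider real-valued scores $S^\lambda$, $\lambda\in\Lambda$. Any randomization used by the score is included in $Z$. Write

$$F_\lambda(t)=\mathbb P(S^\lambda(Z)\le t),\qquad \widehat F_\lambda(t)=\frac1n\sum_{i=1}^n\mathbf 1\{S^\lambda(Z_i)\le t\}.$$

Fix $\alpha\in(0,1)$, and put

$$k=\lceil(n+1)(1-\alpha)\rceil,\qquad \varepsilon_{\alpha,n}=\frac kn-(1-\alpha).$$

The threshold $t_\lambda$ is the $k$-th smallest of $S^\lambda(Z_1),\dots,S^\lambda(Z_n)$. We take $k\le n$, since otherwise the prediction set contains every label and the bounds on coverage gap and tuning bias are trivial.

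**Parameter tuning.** Let $\hat\lambda$ be any function of the calibration set, such as the minimizer of a loss. The tuned predictor and its coverage gap are

$$\mathcal C(\boldsymbol x)=\{y:S^{\hat\lambda}(\boldsymbol x,y)\le t_{\hat\lambda}\},\qquad \operatorname{CovGap}(\mathcal C)=\big|\mathbb P(y\in\mathcal C(\boldsymbol x))-(1-\alpha)\big|.$$

The predictor $\mathcal C_{\text{hold-out}}$ is defined in the same way, with the parameter chosen from independent data. As usual, selections and suprema are assumed measurable. Logarithms are natural.

**Definition 2.1** (Tuning bias; Zeng et al., 2025).

$$\operatorname{TuningBias}(\mathcal C)=\operatorname{CovGap}(\mathcal C)-\operatorname{CovGap}(\mathcal C_{\text{hold-out}}).$$

**Assumption 2.2** (No ties). For each fixed $\lambda$, the function $F_\lambda$ is continuous.

This assumption still allows tuning to create ties among the calibration scores at $\hat\lambda$.

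## 3. Motivating Examples

### 3.1 What the Scaling Law Must Assume

**Ties must be excluded.** Let $S^\lambda\equiv0$ and $k<n$. The coverage is $1$ and $\widehat F_\lambda=F_\lambda$. Theorem 4.1 of Zeng et al., read literally, would give $\alpha\le\varepsilon_{\alpha,n}$, which is false. Their proof excludes this case implicitly, by using $\widehat F_\lambda(t_\lambda)=k/n$.

**Counting parameters is not enough.** Their Proposition 4.6 states the bound $C\sqrt{(d+1)/n}$ for $\Lambda\subset\mathbb R^d$, with $C$ universal. It rests on their Lemma D.5, which asserts that scores bounded and continuous in $\lambda$ give VC dimension at most $d+1$. A variant of the classical sine example (Vapnik, 1995) shows that the proposition fails in this generality.

Let $Z$ be uniform on $[0,1]$, let $\Lambda=[1,n^n]$, and let $S^\lambda(z)$ be the distance from $\lambda z$ to the nearest integer. These scores are bounded and continuous, and they satisfy Assumption 2.2. Among the points $(jZ_1,\dots,jZ_n)\bmod1$, for $j=0,\dots,n^n$, two lie in the same grid cube of side $1/n$. The difference of their indices is a parameter at which all $n$ scores are at most $1/n$.

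Let $\hat\lambda$ be the smallest minimizer of $t_\lambda$, so that $t_{\hat\lambda}\le1/n$. Since $F_\lambda(t)\le2t\lceil\lambda\rceil/\lambda\le4t$, the coverage is at most $4/n$. The hold-out gap is less than $1/n$ (Appendix B). The tuning bias is therefore at least $1-\alpha-5/n$, although $d=1$.

We accordingly state the law in terms of VC dimension, the quantity that the original proof uses.

### 3.2 Intuitive Explanation

After symmetrization, tuning becomes a rule that sees random signs $\sigma$ and picks a sign vector $h$ from a fixed class. If the rule ignores $\sigma$, then $(\sigma_ih_i)_{i\le n}$ is uniform on the cube. We can therefore measure overfitting by the $L^2$ norm of a smoothed density of this vector.

Take the rule with the largest norm. Comparing it with its own restrictions shows that the Fourier weight of its density has average degree $O(V)$. Such a density has norm $e^{O(V)}$. This number takes the place of the count $(en/V)^V$ in the union bound, so no logarithm appears.

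## 4. Theoretical Results

We state the general bound in Section 4.1, and treat finite and infinite parameter spaces in Sections 4.2 and 4.3.

### 4.1 Problem Formulation

Put $p=k/(n+1)$ and

$$\Delta=\sup_{\lambda\in\Lambda}|F_\lambda(t_\lambda)-p|,\qquad \mathfrak R_\Lambda=\sup_{\lambda\in\Lambda,\ t\in\mathbb R}|\widehat F_\lambda(t)-F_\lambda(t)|.$$

**Theorem 4.1** (Coverage gap). *Under Assumption 2.2,*

$$\operatorname{TuningBias}(\mathcal C)\le\mathbb E\Delta\le\mathbb E\mathfrak R_\Lambda,\qquad \operatorname{CovGap}(\mathcal C)\le\mathbb E\mathfrak R_\Lambda+\varepsilon_{\alpha,n}.$$

Appendix B gives the proof. It is the known reduction, centered at the exact hold-out coverage $p$ instead of $k/n$. This centering matters because the hold-out gap is smaller than $\varepsilon_{\alpha,n}$, so the bound on the bias does not follow from the bound on the gap by subtraction.

### 4.2 Tuning Bias in Finite Parameter Space

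The quantity $\Delta$ involves one order statistic per parameter, so no uniformity in $t$ is needed.

**Proposition 4.2.** *Let $\Lambda$ be finite and $L=\log(2|\Lambda|)$. Under Assumption 2.2,*

$$\operatorname{TuningBias}(\mathcal C)\le\sqrt{\frac{L+1}{2n}}\le\sqrt{\frac L{2n}}+\frac1{2\sqrt{2nL}}.$$

Appendix C gives the proof. The last term is half the corresponding term of Zeng et al.

**Application to grid search and score selection.** Their Corollaries 4.3 and 4.4 follow by taking $\Lambda$ to be the RAPS parameter grid or the list of candidate scores.

### 4.3 Tuning Bias in Infinite Parameter Space

A class of two-valued functions *shatters* a set if it realizes every labeling of that set. Its *VC dimension* is the largest size of a shattered set. We regard vectors in $\{-1,1\}^n$ as functions on $[n]=\{1,\dots,n\}$. The central estimate is the following.

**Proposition 4.3.** *Let $H\subseteq\{-1,1\}^n$ be nonempty, with VC dimension at most $V$, and let $\sigma$ be uniform on $\{-1,1\}^n$. For all $s\ge0$,*

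$$\mathbb E\exp\Big(s\max_{h\in H}\sum_{i=1}^n\sigma_ih_i\Big)\le\exp(7.25\,V+2ns^2).$$

Appendix D gives the proof. We apply this estimate to

$$\mathcal H_\Lambda=\big\{z\mapsto\mathbf 1\{S^\lambda(z)\le t\}:\lambda\in\Lambda,\ t\in\mathbb R\big\}.$$

**Theorem 4.4** (Scaling law). *If $\mathcal H_\Lambda$ has VC dimension at most $V$, then $\mathbb E\mathfrak R_\Lambda\le8\sqrt{V/n}$. Hence, under Assumption 2.2,*

$$\operatorname{TuningBias}(\mathcal C)\le8\sqrt{\frac Vn}.$$

Appendix E gives the proof. Whenever the VC bound $d+1$ asserted by Zeng et al. holds, this is their Proposition 4.6 with $C=8$.

**Application to score aggregation.** Suppose $S^\lambda=S^0+\langle\lambda,\psi\rangle$, where $\psi$ is a vector of $d$ scores. Then $V=d+1$ is admissible (Wenocur and Dudley, 1981). Indeed, given $d+2$ points $z_i$, choose $c\ne0$ with $\sum c_i=0$ and $\sum c_i\psi(z_i)=0$. The sum $\sum c_i(S^\lambda(z_i)-t)$ does not depend on $(\lambda,t)$. It is positive if the scores exceed $t$ exactly where $c_i>0$, and negative if they do so exactly where $c_i<0$. One of these two labelings is therefore impossible.

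## 5. Discussion

The table compares the ingredients with those of the simplest earlier proofs we know.

| Part | Earlier proofs | This proof |
|---|---|---|
| Reduction | A few lines | A few lines |
| Finite $\Lambda$ | DKW inequality with Massart's constant; union bound; Gaussian tail estimate | Hoeffding's binomial bound; union bound |
| Infinite $\Lambda$ | Symmetrization; Sauer–Shelah; a packing theorem; nets at all dyadic scales; a maximal inequality at each scale; summation over scales | Symmetrization; Sauer–Shelah; one random restriction; one entropy inequality |

The main saving is in the last row. We put no metric on the class and never approximate its members. The VC hypothesis enters once, through a count of patterns. The entropy inequality concerns an arbitrary positive function on the cube, and it follows from the chain rule and a comparison of two second derivatives.

## 6. Related Works

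**Conformal prediction.** The statements reproved here are those of Zeng et al. (2025). Yang and Kuchibhotla (2024, Theorem 1) had obtained the reduction and a finite-space bound using Massart (1990). Reeve (2024) later gave a short proof of Massart's inequality. Bai et al. (2022) treat general classes, including VC classes, by uniform convergence. The binomial argument for a single score is in Vovk (2012), and Proposition 4.2 adds only a union bound and an integration. Liang et al. (2024) instead modify the predictor to restore coverage after selection.

**Learnability.** Uniform convergence for VC classes is due to Vapnik and Chervonenkis (1971). The optimal rate comes from chaining and covering estimates (Dudley, 1978; Talagrand, 1994; Haussler, 1995), and Zeng et al. quote it from Vershynin (2018, Theorem 8.3.23). The closest earlier simplification is by Csikós and Mustafa (2022). They prove a stronger, relative statement by elementary means, while retaining packing and chaining. Hanneke and Shaeiri (2026) give a new proof of a packing bound, and Alon et al. (2026) refine covering and chaining for real-valued classes.

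**Analysis on the cube.** Our individual tools are classical. Step 1 of Appendix D is the support-size argument behind uncertainty principles (Donoho and Stark, 1989). Combining random restrictions with Parseval's identity goes back to Linial et al. (1993). Lemma A.2 is a known consequence of the logarithmic Sobolev inequality of Gross (1975); see Samorodnitsky (2008). We give its standard entropy proof (Boucheron et al., 2013, Chapter 5). Symmetrization is used as in Giné and Zinn (1984). To our knowledge, the extremal argument that combines these tools is new.

## 7. Conclusion

The scaling law of tuning bias has a short elementary proof. The finite case needs only binomial tails. The VC case follows by comparing an extremal selection rule with its restrictions, an argument that applies to any VC class.

**Limitation.** The constant $8$ is not optimized. For nonlinear families such as vector scaling, the VC dimension must be bounded separately, as Section 3.1 shows. Upper bounds also cannot order the actual biases of two methods, so we make no claim about the comparisons of that kind in Zeng et al.

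## A. Some Useful Lemmas

For $w\in\{-1,1\}^n$ and $A\subseteq[n]$, write $w|_A$ for the restriction of $w$ to $A$, and $w_A=\prod_{i\in A}w_i$ for the product. The functions $w_A$ form an orthonormal basis under the uniform measure. Thus every real function on the cube has an expansion $f(w)=\sum_A\hat f(A)w_A$, and Parseval's identity reads $\mathbb Ef^2=\sum_A\hat f(A)^2$.

**Lemma A.1** (Sauer, 1972; Shelah, 1972). *If $H\subseteq\{-1,1\}^m$ has VC dimension at most the integer $V\ge0$, then $|H|\le8^V(9/8)^m$.*

*Proof.* If $m=0$ or $V=0$, then $|H|\le1$. Otherwise, delete the last coordinate. Let $H'$ be the set of resulting vectors, and let $H''$ consist of those with both extensions in $H$. Then $H'$ has VC dimension at most $V$, and $H''$ is empty or has VC dimension at most $V-1$. By induction on $m$,

$$|H|=|H'|+|H''|\le(8^V+8^{V-1})(9/8)^{m-1}=8^V(9/8)^m.\qquad\square$$

**Lemma A.2** (Entropy inequality). *Let $f>0$ on $\{-1,1\}^n$, with $\mathbb Ef=1$ and $\mathbb Ef^2=K$ under the uniform measure. Then*

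$$\log K\le\frac2K\sum_A|A|\,\hat f(A)^2.$$

*Proof.* Let $W$ have density $f^2/K$ with respect to the uniform measure, and let $\mathsf H$ denote Shannon entropy. Since $\mathbb E[1/f(W)]=1/K$, Jensen's inequality gives $\mathbb E\log f(W)\ge\log K$. By the chain rule, and because conditioning reduces entropy,

$$\log K\le\mathbb E\log\frac{f(W)^2}K=n\log2-\mathsf H(W)\le\sum_{i=1}^n\big(\log2-\mathsf H(W_i\mid W_{-i})\big),$$

where $W_{-i}$ omits coordinate $i$.

Fix $i$ and write $f=a+w_ib$, where $a$ and $b$ do not depend on $w_i$ and $a>|b|$. Then $W_{-i}$ has density $(a^2+b^2)/K$. Given $W_{-i}$, the sign $W_i$ has mean $r=2ab/(a^2+b^2)$, so its entropy falls short of $\log2$ by

$$\frac{1+r}2\log(1+r)+\frac{1-r}2\log(1-r)\le1-\sqrt{1-r^2}=\frac{2b^2}{a^2+b^2}.$$

The inequality holds because both sides and their first derivatives vanish at $r=0$, while their second derivatives satisfy $(1-r^2)^{-1}\le(1-r^2)^{-3/2}$. Averaging over $W_{-i}$ bounds the $i$-th summand by $\frac2K\mathbb Eb^2=\frac2K\sum_{A\ni i}\hat f(A)^2$. Summing over $i$ finishes the proof. $\square$

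## B. Proof of Theorem 4.1

For the hold-out predictor, condition on the chosen parameter. The rank of the test score among all $n+1$ scores is uniform, so the coverage is $p$. Hence

$$\operatorname{CovGap}(\mathcal C_{\text{hold-out}})=p-(1-\alpha)\le\min\Big\{\varepsilon_{\alpha,n},\frac1{n+1}\Big\}.$$

The tuned predictor has coverage $\mathbb EF_{\hat\lambda}(t_{\hat\lambda})$. By the triangle inequality,

$$\operatorname{TuningBias}(\mathcal C)\le|\mathbb EF_{\hat\lambda}(t_{\hat\lambda})-p|\le\mathbb E\Delta.$$

For every $\lambda$, the definition of $t_\lambda$ gives

$$\widehat F_\lambda(t_\lambda-)\le\frac{k-1}n\le p\le\frac kn\le\widehat F_\lambda(t_\lambda).$$

Since $F_\lambda$ is continuous, both ends lie within $\mathfrak R_\Lambda$ of $F_\lambda(t_\lambda)$. So does $p$, and therefore $\Delta\le\mathfrak R_\Lambda$. Adding the hold-out gap gives the bound on $\operatorname{CovGap}(\mathcal C)$. $\square$

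## C. Proof of Proposition 4.2

We use the inequality of Hoeffding (1963): if $X$ is binomial with $n$ trials and $u>0$, then each of the events $X\ge\mathbb EX+nu$ and $X\le\mathbb EX-nu$ has probability at most $e^{-2nu^2}$.

Fix $\lambda$. The variables $U_i=F_\lambda(S^\lambda(Z_i))$ are independent and uniform on $[0,1]$, and $F_\lambda(t_\lambda)$ is the $k$-th smallest of them.

- If $F_\lambda(t_\lambda)<p-u$, then $p-u>0$ and at least $k\ge np$ of the $U_i$ lie in $[0,p-u]$.
- If $F_\lambda(t_\lambda)>p+u$, then $p+u<1$ and at most $k-1\le np$ of the $U_i$ lie in $[0,p+u]$.

Each event has probability at most $e^{-2nu^2}$. A union bound over $\lambda$ gives $\mathbb P(2n\Delta^2>v)\le e^{L-v}$, so

$$2n(\mathbb E\Delta)^2\le\mathbb E[2n\Delta^2]\le\int_0^\infty\min\{1,e^{L-v}\}\,dv=L+1.$$

Now apply Theorem 4.1 and $\sqrt{L+1}\le\sqrt L+1/(2\sqrt L)$. $\square$

## D. Proof of Proposition 4.3

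A *rule* is any map $h:\{-1,1\}^n\to H$. Inside expectations, we write $h$ for $h(\sigma)$. Define

$$u_A(h)=\mathbb E[\sigma_Ah_A],\qquad K=\max_{\text{rules }h}\ \sum_{A\subseteq[n]}3^{-|A|}u_A(h)^2.$$

The maximum is over a finite set, and $K\ge1$ because $u_\varnothing=1$. In Steps 1 and 2, $h$ is an arbitrary rule.

**Step 1: Count the patterns.** Fix $A$. For $\eta\in\{-1,1\}^A$, let $m(\eta)=\mathbb E[\sigma_A\mathbf 1\{h|_A=\eta\}]$. Then

$$\sum_\eta\eta_B\,m(\eta)=\mathbb E[\sigma_Ah_B]\qquad\text{for all }B\subseteq A.$$

By Lemma A.1, $m$ is nonzero at no more than $N=8^V(9/8)^{|A|}$ points. Cauchy–Schwarz for $B=A$, followed by Parseval's identity for $m$, gives

$$u_A^2\le N\sum_\eta m(\eta)^2=N\,2^{-|A|}\sum_{B\subseteq A}\big(\mathbb E[\sigma_Ah_B]\big)^2.$$

Multiply by $(4/9)^{|A|}$ and sum over $A$. Since $\frac49\cdot\frac98\cdot\frac12=\frac14$,

$$\sum_A(4/9)^{|A|}u_A^2\le8^V\sum_A\sum_{B\subseteq A}4^{-|A|}\big(\mathbb E[\sigma_Ah_B]\big)^2.\tag{1}$$

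**Step 2: Restrict the rule.** We show that the double sum in (1) is at most $K$. Fix $J\subseteq[n]$ and $\tau\in\{-1,1\}^J$. Overwriting $\sigma|_J$ with $\tau$ and then applying $h$ defines another rule. For $B\subseteq J^c$, the coefficient $u_B$ of this rule is $\mathbb E[\sigma_Bh_B\mid\sigma|_J=\tau]$. By the definition of $K$,

$$\sum_{B\subseteq J^c}3^{-|B|}\big(\mathbb E[\sigma_Bh_B\mid\sigma|_J=\tau]\big)^2\le K.$$

Average over uniform $\tau$, and apply Parseval's identity in $\tau$:

$$\sum_{B\subseteq J^c}\ \sum_{D\subseteq J}3^{-|B|}\big(\mathbb E[\sigma_D\sigma_Bh_B]\big)^2\le K.$$

Now let $J$ contain each coordinate independently with probability $1/4$. A disjoint pair $(B,D)$ appears in the sum with probability $(3/4)^{|B|}(1/4)^{|D|}$, so its average weight is $4^{-|B|-|D|}$. With $A=B\cup D$, the average of the left side is exactly the double sum in (1). Every rule therefore satisfies

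$$\sum_A(4/9)^{|A|}u_A^2\le8^VK.\tag{2}$$

**Step 3: Take an extremal rule.** Let $h$ attain $K$. Then $\pi(A)=3^{-|A|}u_A^2/K$ is a probability distribution, and (2) says that $\sum_A\pi(A)(4/3)^{|A|}\le8^V$. By Jensen's inequality,

$$\sum_A\pi(A)|A|\le\frac{\log8}{\log(4/3)}\,V\le7.25\,V.$$

The function

$$f(w)=\mathbb E\prod_{i=1}^n\Big(1+\frac{w_i\sigma_ih_i}{\sqrt3}\Big)=\sum_A3^{-|A|/2}u_A\,w_A$$

is positive, with mean $1$ and second moment $K$. Lemma A.2 gives

$$\log K\le2\sum_A\pi(A)|A|\le14.5\,V.\tag{3}$$

**Step 4: Expand the exponential.** Finally, let $h$ be a rule that maximizes $\sum_i\sigma_ih_i$ for each $\sigma$. For $x=\pm1$ we have $e^{sx}=(\cosh s)(1+x\tanh s)$. Expanding the product and applying Cauchy–Schwarz gives

$$\begin{aligned}
\mathbb Ee^{s\sum_i\sigma_ih_i}&=(\cosh s)^n\sum_A(\tanh s)^{|A|}u_A\\
&\le(\cosh s)^n(1+3\tanh^2s)^{n/2}\Big(\sum_A3^{-|A|}u_A^2\Big)^{1/2}\\
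&\le e^{2ns^2}\sqrt K.
\end{aligned}$$

The last line uses $\cosh s\le e^{s^2/2}$ and $1+3\tanh^2s\le e^{3s^2}$. Together with (3), this proves the proposition. $\square$

## E. Proof of Theorem 4.4

Varying $t$ shatters any single point, so $V\ge1$. Let $\mathcal G=\{2g-1:g\in\mathcal H_\Lambda\}$. Then $n\mathfrak R_\Lambda=\max\{X_+,X_-\}$, where

$$X_\pm=\sup_{g\in\mathcal G}\ \pm\frac12\sum_{i=1}^n\big(g(Z_i)-\mathbb Eg(Z)\big).$$

Take an independent copy $Z_1',\dots,Z_n'$ of the sample and independent uniform signs $\sigma_i$. For $s>0$,

$$\mathbb Ee^{sX_\pm}\le\mathbb E\exp\Big(\frac s2\sup_{g\in\mathcal G}\sum_i\sigma_i\big(g(Z_i)-g(Z_i')\big)\Big)\le\mathbb E\exp\Big(s\sup_{g\in\mathcal G}\sum_i\sigma_ig(Z_i)\Big).$$

The first step uses Jensen's inequality and the invariance of the joint law under swapping $Z_i$ with $Z_i'$. The second splits the supremum into two identically distributed terms and uses $e^{(a+b)/2}\le(e^a+e^b)/2$.

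Given the sample, the set $H=\{(g(Z_i))_{i\le n}:g\in\mathcal G\}$ has VC dimension at most $V$. Jensen's inequality, Proposition 4.3 and $\log2\le0.75\,V$ give

$$e^{sn\mathbb E\mathfrak R_\Lambda}\le\mathbb Ee^{sX_+}+\mathbb Ee^{sX_-}\le2e^{7.25V+2ns^2}\le e^{8V+2ns^2}.$$

Thus $\mathbb E\mathfrak R_\Lambda\le8V/(ns)+2s$. Choosing $s=2\sqrt{V/n}$ yields $\mathbb E\mathfrak R_\Lambda\le8\sqrt{V/n}$, and Theorem 4.1 gives the bound on the tuning bias. $\square$
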